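# SAVING ONE RESOURCE IN MEMORY FOR THE SHORTEST PATH PROBLEM WITH RESOURCE WINDOWS: AN ALGORITHM AND A MATCHING CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labelling algorithms for the shortest path problem with $r$ resource windows of width $d$ keep up to $d^r$ labels at a node. We ask how much of this memory is needed by an algorithm that runs in pseudo-polynomial time. The number $r$ is fixed, the data are integers, costs have any sign, and paths may repeat nodes.

We show that memory $d^{r-1}$, times a polynomial in the binary length of the input, is sufficient. More precisely, among the ranges of the $r$ resources and of the cost, the two largest do not enter the memory bound. The running time is almost linear in the product of all the ranges. Unlike that of labelling, it therefore depends on the size of the costs.

For $r\ge2$, we show that the exponent $r-1$ cannot be lowered unless, for some $\delta>0$, every nondeterministic machine with $s$ binary work cells can be simulated deterministically in time $2^{O(s)}$ and space $2^{(1-\delta)s}$, up to factors polynomial in its input length.

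## RÉSUMÉ

Pour un nombre fixé $r$ de ressources et des données entières, nous résolvons le problème du plus court chemin avec fenêtres de largeur $d$ en utilisant une mémoire $d^{r-1}$, à un facteur polynomial près. Le temps de calcul est pseudo-polynomial en les largeurs et en les coûts. Pour $r\ge2$, cet exposant est optimal sous une hypothèse concernant la simulation des machines non déterministes.

---

Desrochers and Soumis [7] solved the shortest path problem with time windows in pseudo-polynomial time by treating the labels in a suitable order. Memory was the obstacle in their experiments: the problems their algorithm could not finish were those with too many efficient labels. The obstacle grows when the subproblem of a column generation method has several resources, since each resource adds a dimension to the set of labels.

This article shows that one dimension can always be removed, and that removing any further fraction of a dimension would give a new simulation of nondeterministic computation. The algorithm stores only the places where the windows cut the set of efficient labels. The labels themselves are recomputed through a Fourier transform.

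## 1. THE PROBLEM

Let $G=(N,A)$ be a network with $n$ nodes, $m$ arcs, a source $p$ and a sink $q$. Each node $i$ has a box $[a_i,b_i]\subset\mathbb Z^r$, formed by one window for each resource. Each arc has an integer cost $c_{ij}$ and a nonnegative consumption vector $d_{ij}\in\mathbb Z^r$. The first component of $d_{ij}$, the duration, is positive.

A path $(i_0=p,i_1,\dots,i_k)$ may repeat nodes. It is *feasible* if it has a *schedule*, that is, integer vectors $T_0,\dots,T_k$ with

$$a_{i_l}\le T_l\le b_{i_l},\qquad T_l\ge T_{l-1}+d_{i_{l-1}i_l}. \tag{1}$$

The shortest path problem with resource windows (SPPRW) asks for a feasible path from $p$ to $q$ of least cost. The case $r=1$ is the problem of [7].

We assume that the input contains an integer $\Gamma$ which bounds $\sum|c_{ij}|$ along every feasible path from $p$ to $q$. Let

- $L$ be the binary length of the input;
- $w_\nu=\max_i(b_i^\nu-a_i^\nu+1)$ for $\nu\le r$, and $w_{r+1}=2\Gamma+1$;
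- $W_1\ge W_2\ge\dots\ge W_{r+1}$ be these numbers in decreasing order;
- $P=W_1W_2\cdots W_{r+1}$ and $S=W_3\cdots W_{r+1}$, with $S=1$ when $r=1$.

A path visits each node at most $w_1$ times, so one may always take $\Gamma=nw_1\max|c_{ij}|$. We call the resources and the cost the $r+1$ *criteria*.

Dominance reduces the $P$ possible labels of a node to at most $W_2S$. Theorem 1 solves the problem with memory $S\cdot\mathrm{poly}(L)$, and Theorem 2 gives the conditional lower bound. Time is measured in bit operations and memory in bits.

## 2. LITERATURE REVIEW

### 2.1 Labelling algorithms

Desrochers [6] extended labelling to several resources; see Irnich and Desaulniers [12] for a survey. Bucket methods such as that of Sadykov, Uchoa and Pessoa [18] accelerate the comparison of labels, but still store the efficient ones. Abboud et al. [1] give conditional lower bounds on the running time for constrained shortest paths.

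### 2.2 Algorithms using little memory

Lokshtanov and Nederlof [15] used the discrete Fourier transform to solve the knapsack problem in polynomial memory and in time pseudo-polynomial in both weights and values. Kane [14] and Jin, Vyas and Williams [13] reduced the memory further for subset sum. This approach applies to resources bounded at the sink only, because each frequency can then be treated separately. A window at an intermediate node couples all the frequencies.

General graph methods save much less. The recursion of Savitch [19] uses little memory but takes superpolynomial time. Barnes et al. [2] decide reachability in a directed graph with $V$ nodes in polynomial time and memory $V/2^{\Theta(\sqrt{\log V})}$. This remains the best bound known; see Chmel et al. [4]. Pilipczuk and Wrochna [17, Conjecture 1] conjecture that the longest common subsequence problem for $k$ strings of total length $n$ cannot be solved in time $n^{f(k)}$ and space $f(k)\,\mathrm{poly}(n)$, for any computable $f$.

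Several of our tools have known origins:

- The approximation of a step by a rational function of small degree goes back to Newman [16]. Beigel, Reingold and Spielman [3] applied it to counting.
- Summarizing the influence of distant data by a few numbers is the principle of the multipole method [8].
- Our recomputation scheme is related to crossing sequences [11] and checkpointing [9].
- The lower bound uses the controlling counter of Czerwiński and Orlikowski [5] and the partial breadth-first search of [2].

## 3. THE THRESHOLD ALGORITHM

We first remove the cycles. We then use dominance to replace all the windows by thresholds on a single criterion. Finally, we apply these thresholds in the frequency domain, in an order that needs little memory.

### 3.1 Removal of the cycles

**Definition 1.** A *reduced network* is an acyclic network with $r+1$ criteria. Each node $v$ has a box $[0,b_v]$ with $b_v^\nu<w_\nu$, and the box of the source is $\{0\}$. Each arc has an integer *shift* vector $s$ with $|s^\nu|\le w_\nu$. Feasibility is defined by (1), with shifts in place of consumptions.

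**Lemma 1.** *Given an integer $\gamma\in[-\Gamma,\Gamma]$, one can construct in polynomial time a reduced network $H$ which has a feasible source–sink path if and only if $G$ has a feasible path from $p$ to $q$ of cost at most $\gamma$.*

**Proof.** For each resource $\nu$, divide the integers into intervals starting at the points $a_i^\nu$ and $b_i^\nu+1$. A *cell* is a product of such intervals which lies in the box of some node. There are at most $(2n)^r$ cells, and each is contained in or disjoint from each box. Let $N_J$ be the set of nodes whose box contains the cell $J$. The *rank* of $J$ is the sum of the coordinates of its lower corner.

A schedule is nondecreasing. It therefore splits into runs lying in cells of strictly increasing rank. A run in $J$ is a walk in $N_J$ with fewer than $w_1$ arcs.

We rearrange each run in a standard way. Mark the first visit to each node, and erase the cycles between consecutive marks and after the last mark. The remaining walk has the same ends, the same node set and at most $n^2$ arcs. The erased arcs form a circulation, which is a sum of at most $m$ simple cycles with integer multiplicities less than $w_1$. Write these multiplicities in binary, and put $\lambda=\lceil\log_2w_1\rceil$. The run then has the same multiset of arcs as the short walk with at most $m\lambda$ insertions, each consisting of a simple cycle repeated $2^l$ times for some $l<\lambda$.

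The network $H$ has *ordinary* nodes $(J,\sigma,i)$ and *cycle* nodes $(J,\sigma,i,o,l)$, where $i,o\in N_J$, $0\le l<\lambda$ and $0\le\sigma\le n^2+mn\lambda$. We identify $(J,\sigma,o,o,l)$ with $(J,\sigma,o)$. All these nodes have the box $J\times[-\Gamma,\Gamma]$. Each $(i,j)\in A$ gives the following arcs, whenever their ends exist:

1. $(J,\sigma,i)\to(J,\sigma+1,j)$, with vector $(d_{ij},c_{ij})$;
2. $(J,\sigma,i,o,l)\to(J,\sigma+1,j,o,l)$, with vector $2^l(d_{ij},c_{ij})$;
3. $(J,\sigma,i)\to(J',0,j)$ for $J'$ of higher rank, with vector $(d_{ij},c_{ij})$.

A new source with box $\{(a_p,0)\}$ has a zero arc to $(J_0,0,p)$, where $a_p\in J_0$. Every $(J,\sigma,q)$ has a zero arc to a new sink with box $[a_q,b_q]\times[-\Gamma,\gamma]$. This network is acyclic and has polynomial size.

Take a feasible path of $G$ with cost at most $\gamma$. Follow each rearranged run without waiting, starting from the original entry vector. Since consumptions are nonnegative, the resources stay between the original entry and exit vectors, hence in the cell. Every partial cost is a sum over part of the original multiset of arcs, so it lies in $[-\Gamma,\Gamma]$. This gives a feasible path of $H$.

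Conversely, in a feasible path of $H$, a sequence of arcs of type 2 between consecutive ordinary nodes describes a closed walk through some $o$. Traverse this walk $2^l$ times in $G$. The intermediate resource vectors lie between two vectors of $J$, hence in the boxes of all nodes of $N_J$. The resulting path is feasible. Its cost is at most the last coordinate of the schedule in $H$, which is at most $\gamma$.

Finally, translate each box so that its lower corner is $0$, and adjust the arc vectors. An arc with some $s^\nu\ge w_\nu$ is unusable and is deleted. A component below $-w_\nu$ is raised to $-w_\nu$, since the constraint it imposes is void in both cases. □

### 3.2 Replacing windows by thresholds

Write a vector of criteria as $(z,t,u)$, where $z$ has range $W_1$, $t$ has range $W_2$, and $u$ collects the other criteria. A *table* is a finitely supported function of $(z,t,u)$.

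**Definition 2.** A *program* is a sequence of instructions, each of which creates one of the following tables:

1. the unit table, equal to 1 at the origin and 0 elsewhere;
2. the sum or difference of two earlier tables;
3. the translate of an earlier table by an integer vector;
4. the *cut* $y(z,t,u)\,\mathbf 1[t\ge\theta(u)]$ of an earlier table $y$, where $\theta$ is a stored array of integers.

If $x$ is the last table, the *value* of the program at an integer $z_0$ is the array

$$V(u)=\sum_{z\le z_0}\ \sum_t x(z,t,u).$$

A program is only a description: its tables will never be stored. Let $h$ be the number of nodes of $H$, and put

$$Z=hW_1,\qquad Y=6W_2,\qquad U=\prod_{\nu\ge3}[-6W_\nu,6W_\nu].$$

Thus $|U|=O(S)$.

**Lemma 2.** *The feasibility of $H$ can be decided from the values of $\mathrm{poly}(L)$ programs of length $\mathrm{poly}(L)$, with additional time and memory $S\cdot\mathrm{poly}(L)$. In these programs $0\le z_0\le Z$ and $|\theta|\le Y$, and every table vanishes unless $|z|\le Z$, $|t|\le Y$ and $u\in U$.*

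**Proof.** Consider a node $v$ with upper corner $(b_z,b_t,b_u)$, and let $B_v=[0,b_t]\times[0,b_u]$. For $(t,u)\in B_v$, let $f_v(t,u)$ be the least $z$ such that some schedule ends at $v$ with the vector $(z,t,u)$. Put $f_v=\infty$ if there is none, and also outside $B_v$.

For $v$ other than the source, define on $B_v$

$$g_v(t,u)=\min\{f_{v'}(t',u')+s_z\}.$$

The minimum is over the arcs $(v',v)$, with shift $s$, and the pairs $(t',u')$ such that $(t',u')+(s_t,s_u)\le(t,u)$. By (1), $f_v=\max(0,g_v)$ where $g_v\le b_z$, and $f_v=\infty$ elsewhere.

The function $g_v$ is nonincreasing in $t$. Let $\alpha_v(u)$ be the least $t\in[0,b_t]$ with $g_v(t,u)\le b_z$, and $\beta_v(u)$ the least with $g_v(t,u)\le0$. Use $b_t+1$ when there is no such $t$, and also when $u\notin[0,b_u]$. Then

$$f_v(t,u)=\begin{cases}g_v(t,u)&\text{if }\alpha_v(u)\le t<\beta_v(u),\\ 0&\text{if }\beta_v(u)\le t\le b_t,\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

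All the windows of $v$, including the one on $z$, have thus become thresholds on $t$.

In topological order, we construct a nonnegative table $x_v$ such that

$$f_v(t,u)=\min\{z:x_v(z,t,u)\ne0\}.$$

The source has the unit table.

To represent waiting, let $\mathcal W$ be the operation that sums the translates of a table by all amounts $0,\dots,2^{l_\nu}-1$ in each criterion $\nu\ge2$. Here $2^{l_\nu}$ is the least power of two that is at least $2W_\nu$. This takes $\sum l_\nu$ translations and additions. It covers every wait needed along an arc, since such a wait is less than $2W_\nu$.

Let $y_v$ be obtained by applying $\mathcal W$ to the sum, over the arcs $(v',v)$, of $x_{v'}$ translated by $s$. On $B_v$, the least $z$ in its support is $g_v$. Let $y_0$ be obtained by applying $\mathcal W$ to the unit table. By (2), we may take

$$x_v=y_v\,\mathbf 1[\alpha_v(u)\le t<\beta_v(u)]+y_0\,\mathbf 1[\beta_v(u)\le t\le b_t].$$

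Each term is the difference of two cuts. The bounds on the supports hold because paths have fewer than $h$ arcs and $2^{l_\nu}<4W_\nu$.

It remains to compute the thresholds. Once those of the earlier nodes are known, we have a program for $y_v$. Given an array $\theta$, append the difference of the cuts of $y_v$ at $\theta$ and at $\theta+1$. For $(\theta(u),u)\in B_v$, the value at $z_0$ satisfies

$$V(u)>0\iff g_v(\theta(u),u)\le z_0.$$

We can therefore perform a binary search for all $u$ simultaneously. With $z_0=b_z$ and $z_0=0$, we obtain $\alpha_v$ and $\beta_v$ from $O(1+\log W_2)$ values. The sink is reached if and only if its threshold satisfies $\alpha(u)\le b_t$ for some $u$. Only $O(h)$ arrays are stored. □

### 3.3 Replacing thresholds by filters

Fix a program of length $\ell$ from Lemma 2. Its $j$-th table has $\ell_1$-norm at most $2^j$.

No instruction tests $z$, so we can remove this coordinate as in [15]. Let $M=2Z+1$ and $\eta=\exp(2\pi\mathrm i/M)$. For $0\le\mu<M$, replace each table $x$ by

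$$x^\mu(t,u)=\sum_z x(z,t,u)\,\eta^{\mu z}.$$

A translation in $z$ becomes a multiplication by a scalar of modulus 1. For the last table, Fourier inversion gives

$$V(u)=\sum_{\mu=0}^{M-1}c_\mu X_\mu(u),\qquad X_\mu(u)=\sum_t x^\mu(t,u),\qquad c_\mu=\frac1M\sum_{z=-Z}^{z_0}\eta^{-\mu z}.\tag{3}$$

Each $c_\mu$ is a geometric sum with a closed form, and $|c_\mu|\le1$. Since $V(u)$ is an integer, it suffices to find each $X_\mu(u)$ to within $1/(8M)$ and to accumulate (3) with $O(\ell+\log M)$ bits of precision.

We now fix $\mu$. Let $K=2^\kappa$ be the least power of two with $K\ge8Y+2$, and let $\omega=\exp(2\pi\mathrm i/K)$. We read $t$ modulo $K$, which does not affect the exact tables. A *filter* is an instruction

$$x(t,u)=\frac{y(t,u)}{1-\zeta(u)\,\omega^{\pm t}},\qquad|\zeta(u)|\le1-\frac1K.$$

**Lemma 3.** *Let $|\theta|\le Y$ and $0<\delta<1/2$. There is a function $\chi(t,u)\in[0,1]$ such that*

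$$\bigl|\chi(t,u)-\mathbf 1[t\ge\theta(u)]\bigr|\le\delta\qquad\text{for }|t|\le Y.$$

*Multiplication by $\chi$ takes $\mathrm{poly}(\kappa,\log(1/\delta))$ filters, additions and multiplications by scalars of modulus at most 1.*

**Proof.** Put $\varphi=2\pi(t-\theta(u)+\tfrac12)/K$. For $|t|\le Y$ we have $\pi/K\le|\varphi|\le\pi/2$, and $\varphi>0$ exactly when $t\ge\theta(u)$. For $1\le l\le\kappa$, let $\rho_l=1-2^{-l}$ and

$$\psi_l=\operatorname{Im}\frac{1-\rho_l}{1-\rho_l\exp(\mathrm i\varphi)}=\frac{(1-\rho_l)\,\rho_l\sin\varphi}{(1-\rho_l)^2+4\rho_l\sin^2(\varphi/2)}.$$

We have $|\psi_l|\le1$ for every $t$. For $|t|\le Y$, every $\psi_l$ has the sign of $\varphi$. In this range there is also an $l\in[1,\kappa]$ with $|\varphi|/4<2^{-l}\le|\varphi|/2$, and for this $l$,

$$|\psi_l|\ge\frac{(|\varphi|/4)(1/2)(2|\varphi|/\pi)}{\varphi^2/4+\varphi^2}=\frac1{5\pi}>\frac1{16}.$$

Hence the average $\psi=\kappa^{-1}\sum_l\psi_l$ lies in $[-1,1]$. For $|t|\le Y$ it has the sign of $\varphi$, and $|\psi|\ge1/(16\kappa)$.

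For an odd integer $\Delta$, let

$$\chi=\sum_{j>\Delta/2}\binom\Delta j\Bigl(\frac{1+\psi}2\Bigr)^j\Bigl(\frac{1-\psi}2\Bigr)^{\Delta-j}.$$

This is the probability of a majority of heads in $\Delta$ independent tosses of a coin with bias $\psi/2$. By Hoeffding's inequality [10], the majority disagrees with the sign of $\psi$ with probability at most $\exp(-\Delta\psi^2/2)$. It is enough to take $\Delta\ge512\kappa^2\ln(1/\delta)$.

Multiplication by $\psi_l$ is $(1-\rho_l)/(2\mathrm i)$ times the difference of two filters, with

$$\zeta(u)=\rho_l\exp\bigl(\pm2\pi\mathrm i(\tfrac12-\theta(u))/K\bigr).$$

By Pascal's recurrence, multiplication by $\chi$ takes $O(\Delta^2)$ additions and multiplications by $(1\pm\psi)/2$. □

Replace every cut by multiplication by $\chi$, and discard any entry translated outside $U$. If $\tilde y$ approximates the exact table $y$, the error after a cut is

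$$\chi\,(\tilde y-y)+(\chi-\mathbf 1[t\ge\theta])\,y.$$

Its $\ell_1$-norm is at most $\|\tilde y-y\|_1+\delta\|y\|_1$. By induction, the $j$-th table has error at most $j2^j\delta$. We choose $\delta=1/(16M\ell2^\ell)$, so that $X_\mu(u)$ changes by at most $1/(16M)$.

The result is a *filter program* of length $\ell'=\mathrm{poly}(L)$. Its instructions are unit tables, sums, translations, scalar multiplications and filters.

### 3.4 An order of treatment of the frequencies

Let $\hat x(k,u)=\sum_t x(t,u)\,\omega^{kt}$, for $k$ modulo $K$. The array we need is $\hat x(0,\cdot)$ for the last table.

All instructions except filters act on one frequency at a time. In particular, a translation becomes $\hat x(k,u)=\omega^{ks_t}\hat y(k,u-s_u)$. A filter becomes

$$\hat x(k,u)=\zeta(u)\,\hat x(k\pm1,u)+\hat y(k,u).\tag{4}$$

It thus passes through the frequencies in one direction, *ascending* or *descending*, and carries one array indexed by $U$ from each frequency to the next.

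**Lemma 4.** *For fixed $\varepsilon>0$, the array $\hat x(0,\cdot)$ can be computed to within $1/(16M)$ in time $K^{1+\varepsilon}S\cdot\mathrm{poly}(L)$ and memory $S\cdot\mathrm{poly}(L)$.*

**Proof.** Append a descending filter with $\zeta=0$, and number the filters $1,\dots,\Phi$ in program order.

A *block* is an interval of frequencies. The *entering carry* of a filter is the array used in (4) at the first frequency it treats in the block. Its *leaving carry* is the array produced at the last one. The entering carries $e_1,\dots,e_j$ of the first $j$ filters determine, on the block, every table up to filter $j$.

Let $B$ be the least power of two with $B\ge\max(2,\Phi^{1/\varepsilon})$. The following procedure returns the leaving carry of filter $j$ on a block $I$.

**CARRY**$(I,j,e_1,\dots,e_j)$

- If $|I|=1$, execute the program up to filter $j$ at this frequency, and return the result.
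- Otherwise, divide $I$ into $\min(B,|I|)$ equal sub-blocks. For $j'=1,\dots,j$, visit the sub-blocks in the direction of filter $j'$, giving the first one the entering carry $e_{j'}$. On each sub-block, call CARRY for filter $j'$ with the stored entering carries of filters $1,\dots,j'$. Store the answer as the entering carry of filter $j'$ for the next sub-block. Return the last answer.

Correctness follows by induction on $|I|$ and, within a call, on $j'$.

The entering carries of the full block $[0,K)$ are found one at a time. Suppose that $e_1,\dots,e_{j-1}$ are known, and compute

$$e^*=\mathrm{CARRY}([0,K),j,e_1,\dots,e_{j-1},0).$$

Since (4) is cyclic, the true entering and leaving carries are equal. Hence $e_j=\zeta^Ke_j+e^*$, which gives

$$e_j(u)=\frac{e^*(u)}{1-\zeta(u)^K}.\tag{5}$$

The denominator has modulus at least $1-(1-1/K)^K>1/2$. For the appended filter, $e_\Phi$ is the required array $\hat x(0,\cdot)$.

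The recursion has depth $\lceil\log_BK\rceil$, and each call makes at most $\Phi B$ calls. The number of calls on single frequencies, for each of the $\Phi$ initial calls, is therefore at most

$$(\Phi B)^{\lceil\log_BK\rceil}\le\Phi B\,K^{1+\log_B\Phi}\le\Phi B\,K^{1+\varepsilon}.$$

Each of them takes $O(\ell'|U|)$ arithmetic operations. The coefficients $\zeta(u)$ are computed from the stored thresholds when needed. Each level of the recursion stores $O(\Phi B)$ arrays, and the last level stores $O(\ell')$ arrays.

It remains to bound the precision. Perform each instruction at each $(k,u)$, and each division (5), deterministically with absolute error at most $\xi$. The recursion then reproduces, bit for bit, the execution that stores all tables and runs each filter twice, first from $0$ and then from $e_j$. We may analyse this execution instead.

Suppose that the earlier tables have error at most $E$ in every entry. The first run of a filter has error at most $K(E+\xi)$. After (5) and the second run, the error is at most $3K(E+\xi)+\xi$. Any other instruction gives error at most $2E+\xi$. The final error is thus at most $(8K)^{\ell'+1}\xi$. The same induction bounds all exact values by $(8K)^{\ell'+1}$. Numbers of $O(\ell'\kappa+\log M)$ bits are therefore sufficient, and roots of unity can be computed to this precision in polynomial time. □

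### 3.5 The algorithm

The following steps decide whether some feasible path has cost at most $\gamma$.

**Step 1. Initialization.** Construct the reduced network $H$. Start the program with the unit table of the source.

**Step 2. Choice of a node.** Take the next node $v$ in topological order, and append the instructions for $y_v$.

**Step 3. Computation of the thresholds.** Find $\alpha_v$ and $\beta_v$ by simultaneous binary search. For each value required, take $\mu=0,\dots,M-1$ in turn, form the filter program, evaluate it by Lemma 4, and add the result to (3). Round the total.

**Step 4. Treatment of the node.** If $v$ is the sink, answer yes if $\alpha_v(u)\le b_t$ for some $u$, and no otherwise. If $v$ is not the sink, store its thresholds, append the instructions for $x_v$, and go to step 2.

## 4. THE COMPLEXITY OF THE ALGORITHM

**Theorem 1.** *Fix $r\ge1$ and $\varepsilon>0$. The SPPRW with integer data can be solved deterministically in time $P^{1+\varepsilon}\,\mathrm{poly}(L)$ and memory $S\cdot\mathrm{poly}(L)$. The polynomials depend on $r$ and $\varepsilon$. An optimal path is returned with its repeated cycles written in compressed form.*

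**Proof.** Lemmas 3 and 4 each contribute an error of at most $1/(16M)$ to $X_\mu(u)$, so (3) gives the exact value of a program. We have $M=O(hW_1)$ and $K=O(W_2)$. One value therefore takes time

$$W_1W_2^{1+\varepsilon}S\cdot\mathrm{poly}(L)\le P^{1+\varepsilon}\,\mathrm{poly}(L).$$

The memory is reused for successive $\mu$. By Lemmas 1 and 2, polynomially many values decide the problem for a given $\gamma$.

A binary search on $\gamma$ gives the optimal cost, or shows that there is no feasible path. For the optimal $\gamma$, try to delete the arcs of $H$ one at a time, keeping each deletion that preserves feasibility. The remaining arcs form a feasible path of $H$, which describes an optimal path of $G$ as in Lemma 1. □

If all windows have width at most $d$, then $S\le d^{r-1}$, whatever the costs. The memory is polynomial in $L$ for one resource. It is also polynomial for two resources when $\Gamma$ is polynomially bounded, and in particular for deciding feasibility with two resources.

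Table 1 compares the methods when all $r+1$ ranges are of order $d$. Factors polynomial in $L$ are omitted.

**Table 1. Summary of the bounds**

| Method | Windows at intermediate nodes | Memory | Time |
|---|---|---|---|
| Labelling with tables | yes | $d^r$ | $d^r$ |
| Recursion of [19], applied to $H$ | yes | $1$ | $d^{O(\log L)}$ |
| Fourier transform [15] | no | $1$ | $d^{r+1}$ |
| Theorem 1 | yes | $d^{r-1}$ | $d^{r+1+\varepsilon}$ |

## 5. A LIMIT ON FURTHER SAVINGS

We now show that $r$ resources can simulate an arbitrary computation whose memory fills $r-1$ of them.

Consider a fixed nondeterministic Turing machine with a read-only input of length $n_0$ and a work tape of $s$ cells, each holding one bit. A configuration consists of the tape contents and a *control part*, namely the state and the two head positions. There are $O(n_0s)$ control parts.

**Lemma 5.** *Let $r\ge2$ and $w=\lceil s/(r-1)\rceil$. Given an input, configurations $C$ and $C'$, and an integer $\tau\ge1$, one can construct in time $\mathrm{poly}(n_0,s,\tau)$ an acyclic SPPRW instance with $r$ resources such that:*

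1. *all windows have width at most $2^w$, and $\Gamma=O(\tau^2s2^w)$;*
2. *a feasible source–sink path of cost at most 0 exists if and only if the machine can go from $C$ to $C'$ in at most $\tau$ steps.*

*The degree of the polynomial does not depend on the machine.*

**Proof.** We first describe a layered network whose arcs add constants to registers $X_1,\dots,X_r$, all initially zero. At certain layers, a specified register is *tested*, meaning that it ought to be zero. The tape is padded and divided into $r-1$ segments of $w$ bits. The first arc writes the segments of $C$ into $X_1,\dots,X_{r-1}$.

The nodes record the control part and the current transition. Each of the $\tau$ steps begins by choosing a transition that is legal for the control part, or an idle move. The choice specifies the bit expected under the work head and the bit to be written. Then, for $\nu=1,\dots,r-1$, the network makes two passes of $w$ layers each.

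- At layer $l=0,\dots,w-1$ of the first pass, choose a bit $x$, subtract $x2^l$ from $X_\nu$, and add $x'2^l$ to $X_r$. At the cell under the head, $x$ must be the expected bit and $x'$ is the new bit. Elsewhere $x'=x$. At the end of the pass, test $X_\nu$.
- The second pass moves the bits from $X_r$ back to $X_\nu$ in the same way, without changing them. At its end, test $X_r$.

The control part is then updated. After $\tau$ steps, require the control part of $C'$, subtract the segments of $C'$, and test all registers.

When a test succeeds, the chosen bits are the binary expansion of the register being emptied. The paths which pass all tests therefore correspond to the computations from $C$ to $C'$. Along these paths, every register stays in $[0,2^w)$.

We now enforce the tests. At layer $k\ge1$, resource $\nu$ represents $k2^w-X_\nu$ and has the window $[(k-1)2^w+1,\ k2^w]$. The source has the window $[0,0]$. An arc adding $e_\nu$ to $X_\nu$ consumes $2^w-e_\nu>0$. An arc entering layer $k$ has the cost

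$$\sum_\nu e_\nu\cdot(\text{number of tests of }X_\nu\text{ at layers}\ge k).$$

The cost of a source–sink path is then the sum of all the tested values.

On a feasible path, the total consumption up to layer $k$ is at most $k2^w$. Hence every register is nonnegative at every layer, and a cost of at most 0 forces every test to succeed. Conversely, a path which passes all tests is feasible without waiting and has cost 0.

There are $O(\tau s)$ layers of $O(n_0s)$ nodes, and each arc cost has absolute value $O(\tau2^w)$. This gives the bounds. □

The proof uses only the upper ends of the windows to exclude incorrect paths.

**Theorem 2.** *Fix $r\ge2$. Suppose that a deterministic algorithm solves the SPPRW with $r$ resources, even only on acyclic networks, in time $\mathrm{poly}(L,W_1)$.*

1. *If its memory is $W_1^{\,r-1-\varepsilon}\,\mathrm{poly}(L)$ for some $\varepsilon>0$, then there is a $\delta>0$ with the following property. For every nondeterministic machine, acceptance of an input of length $n_0$ within $s$ binary work cells can be decided deterministically in time $2^{O(s)}\mathrm{poly}(n_0)$ and space $2^{(1-\delta)s}\mathrm{poly}(n_0)$.*
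2. *If its memory is $\mathrm{poly}(L)$, then the conjecture of Pilipczuk and Wrochna is false.*

**Proof.** For the first statement, assume that $\varepsilon<1$ and put $\varepsilon'=\varepsilon/(r-1)$. In Lemma 5 we have $W_1=O(\tau^2s2^w)$. The supposed algorithm therefore decides whether one configuration is within $\tau$ steps of another in time $2^{O(s)}\mathrm{poly}(n_0,\tau)$ and space

$$O\bigl(2^{(1-\varepsilon')s}(n_0s\tau)^c\bigr),\tag{6}$$

where $c$ does not depend on the machine.

We use this test in the partial search of [2]. There are $Q=O(n_0s2^s)$ configurations. Divide the reachable ones into levels according to their distance from the initial configuration. For some $j\in\{1,\dots,\tau\}$, the levels $j,j+\tau,j+2\tau,\dots$ contain at most $Q/\tau$ configurations in total.

Try each $j$. Store the initial configuration and level $j$. The next required level consists of the configurations at distance exactly $\tau$ from the stored set, and is found by enumerating all configurations and applying the test. Continue until this level is empty, abandoning $j$ if more than $1+Q/\tau$ configurations must be stored. At the end, a configuration is reachable if and only if it is within $\tau$ steps of the stored set. This procedure makes $\mathrm{poly}(Q,\tau)$ tests.

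Take $\delta'=\varepsilon'/(c+1)$ and $\tau=\lceil2^{\delta's}\rceil$. Both (6) and the space for the stored set are at most $2^{(1-\delta')s}\mathrm{poly}(n_0,s)$. The first statement follows with $\delta=\delta'/2$.

For the second statement, take $k$ strings of total length $n_0$. A machine can guess a common subsequence of a given length while storing only a counter and one position in each string. It uses $s=O(k\log n_0)$ cells and $\tau=\mathrm{poly}(n_0,k)$ steps. Apply Lemma 5 to the initial configuration and to each accepting configuration in turn. The instances have $L=\mathrm{poly}(n_0,k)$ and $W_1=n_0^{O(k)}$. The problem is thus solved in time $n_0^{O(k)}$ and space $\mathrm{poly}(n_0,k)$. □

For comparison, applying [2] to the graph of configurations gives space $2^{s-\Omega(\sqrt s)}\mathrm{poly}(n_0)$. No saving of the form $2^{\delta s}$ is known.

## 6. CONCLUSION

With a fixed number $r$ of resources and windows of width $d$, pseudo-polynomial time is compatible with memory $d^{r-1}\mathrm{poly}(L)$. Dominance removes one criterion from the memory bound, and the treatment of frequencies by blocks removes a second. The remaining $r-1$ criteria can hold the tape of an arbitrary nondeterministic machine, so a smaller exponent would improve the simulation of all such machines.

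Three limitations should be noted. The lower bound is conditional. The polynomial factors in Theorem 1 are large, and we make no claim of practical efficiency. Finally, the running time depends on $\Gamma$, as it does for the knapsack algorithm of [15]. We do not know whether the same memory can be obtained in time polynomial in $L$ and $d$ alone.
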